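\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\MS}{\mathcal{S}}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\MR}{\mathcal{R}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\LPN}{\mathsf{LPN}}
\newcommand{\Enc}{\mathtt{Enc}}
\newcommand{\Sel}{\mathtt{Sel}}
\newcommand{\Alg}{\mathtt{Alg}}
\newcommand{\Test}{\mathtt{Test}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Unif}{Unif}

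\title{Prediction Needs One Hint, Exploration Needs Two:\\ A Simple Separation of Reinforcement Learning\\ from Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can exploring an environment cost more computation than predicting labels of its observations? Golowich, Moitra and Rohatgi showed that it can: assuming that Learning Parities with Noise (LPN) is hard at a very high noise level, they separated reward-free reinforcement learning in block MDPs from realizable regression. We give a short, elementary proof of their theorem using a different construction. Most observations are encryptions of the latent state. A few are \emph{hints}, which show the state next to a decoy, in an order given by one bit of the secret key. Labelled hints reveal the key, whereas an episode with a single hint can be simulated without it.

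The proof needs no LPN algorithm, no theory of dependent noise, and no chaining over noise levels. It also gives more: the gap in running time is nearly quadratic, the side conditions on the reinforcement learner disappear, reward-directed learning is covered, and polynomial hardness of constant-noise LPN may be assumed instead.
\end{abstract}

\section{Introduction}

Algorithms for reinforcement learning (RL) in large environments are usually built out of regression subroutines. One would like to know whether these subroutines account for all of the computational cost. Golowich, Moitra and Rohatgi \cite{GMR24} gave the first cryptographic evidence that they do not. Their argument is long and uses special properties of noisy parities in both its upper and its lower bound. In this paper we prove the same separation with Hoeffding's inequality and one direct simulation.

\subsection{Background: regression and exploration in block MDPs}

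In a \emph{block MDP} \cite{DKJ19}, an agent controls a small latent Markov decision process whose state it does not see. It sees a random \emph{emission}, from which an unknown \emph{decoding function} in a known class $\Phi$ recovers the state. A family of block MDPs defines two learning problems. In \emph{realizable regression}, the learner gets independent emissions with noisy labels that depend only on the latent state, and must predict the label of a new emission. In \emph{reward-free RL}, the learner interacts with the MDP and must find a \emph{policy cover}, a set of policies that visits every state that can be reached with substantial probability.

\subsection{Main result: a short proof of the separation}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Under the LPN assumption of \cite{GMR24}, for every integer $C\ge1$ there is a family of block MDPs with the following properties. Let $L$ be the product of the horizon, the number of actions and the number of latent states. Realizable regression to accuracy $L^{-C}$ takes time $T=\poly(L)$, but a policy cover with coverage $L^{-C}$ cannot be learned in time $(L\log|\Phi|)^C\cdot T^{2-1/C}$.
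\end{theorem}

This contains the main theorem of \cite{GMR24} (Theorem~1.4 there, formally Theorem~6.12). That theorem has $T$ in place of $T^{2-1/C}$. It also applies only to RL algorithms whose sample complexity, output size and description length are comparable to those of the regression algorithm.

\subsection{Discussion: what is simpler?}

The upper bound in \cite{GMR24} reduces regression to LPN, using correlated noise and quantitative bounds on Vandermonde matrices. The lower bound reduces a noisier LPN problem to RL, using a new hardness theorem for batches of LPN samples with dependent noise. The two reductions are then iterated over a growing sequence of noise levels, starting from Lyubashevsky's algorithm \cite{Lyu05}. Each round guesses an unknown noise rate and tracks sample and description complexity, and the outcome is a non-uniform algorithm for LPN.

None of these steps occurs here. Our regression algorithm reads off the key from the signs of empirical averages. Our lower bound is one uniform reduction at one noise level.

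\subsection*{Outline of the paper}

Section~\ref{sec:overview} explains the idea, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:construction} gives the construction and derives the theorem from an upper bound and a lower bound, which are proved in Sections~\ref{sec:regression} and~\ref{sec:hardness}.

\section{Technical overview}\label{sec:overview}

\paragraph{An encrypted lock.} The latent MDP draws a random bit at each step, and the agent survives only as long as its actions match these bits. If every emission is an encryption of the state under a secret key $\sk$, then exploration is hard, but so is regression. We need to leak $\sk$ in a way that helps only a learner who has labels.

\paragraph{Hints.} Under every fixed action sequence, the state at step $h$ has the same distribution $\mu_h$. With a small probability $p$, we replace the ciphertext by a hint $(i,w_0,w_1)$. Here $i$ is a random index, slot $\sk_i$ holds the true state, and the other slot holds a decoy drawn from $\mu_h$. A label that is correlated with the state shows which slot is the true one, and hence shows $\sk_i$. A label that is not correlated with the state is predicted well by a constant. So regression takes about $1/p$ samples.

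\paragraph{One hint per episode is useless.} To simulate an episode without the key, run \emph{two} independent locks, numbered $0$ and $1$, and feed the agent's actions to both. From LPN samples we can encrypt the state of lock number $\sk_i$ without knowing $\sk_i$. When a hint is due, we show the states of both locks. The agent has so far seen nothing of the other lock, so its state has law $\mu_h$ and is a perfect decoy. This works once per episode, and an episode with two hints appears only after about $1/p^2$ episodes. Taking $p$ to be a small enough inverse polynomial gives the separation.

\section{Related work}\label{sec:related}

\paragraph{Separating RL from regression.} The problem and the definitions are from \cite{GMR24}, as are several ingredients. Our latent MDP is the one used for the oracle lower bound in their Section~9.1. The property of $\mu_h$ above is their \emph{open-loop indistinguishability}. The principle that an explorer pays twice for a weak signal is also theirs: in their construction, a bias $\delta$ becomes $\delta^2$. The new ingredients here are the hints with decoys and the two-lock simulation. Rohatgi and Foster \cite{RF25} showed that, under a regularity condition, regression on \emph{pairs} of emissions is a necessary and sufficient oracle for reward-free RL. This agrees with the role that pairs of hints play below.

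\paragraph{Cryptography from LPN.} The dependent-noise step of \cite{GMR24} is presented separately in \cite{GMR24b} and was extended by Li, Mao and Zhou \cite{LMZ25}. We know of no other proof of the separation itself. Like \cite{GMR24}, we use the encryption scheme of Gilbert, Robshaw and Seurin \cite{GRS08}, together with the observation of Applebaum, Cash, Peikert and Sahai \cite{ACPS09} that affine functions of the key can be encrypted from LPN samples alone. The passage from distinguishing to key recovery is standard \cite{BFKL93,Reg09}. We prove what we need from these works.

\paragraph{Keys hidden in rare examples.} Decatur, Goldreich and Ron \cite{DGR99} and Servedio \cite{Ser00} built learning problems in which a small fraction of the labelled examples encode a cryptographic secret, so that efficient learners need more data than unbounded ones. Our rare hints follow that idea. The additional requirement here is that the secret must stay hidden from an interactive learner who sees many more hints than the supervised learner does.

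\section{Preliminaries}\label{sec:prelim}

Algorithms are randomized one-tape Turing machines, as in \cite{GMR24}, and the \emph{description complexity} of an algorithm is its number of states. The only outside result we use is Hoeffding's inequality \cite{Hoe63}: the average of $m$ i.i.d.\ variables with values in an interval of length $w$ exceeds its mean by $\tau$ or more with probability at most $e^{-2m\tau^2/w^2}$, and likewise for the lower tail.

\subsection{Block MDPs and computational problems}

A block MDP $M$ has a horizon $H$, an action set $\MA$, and latent states $\MS=\MS[1]\sqcup\dots\sqcup\MS[H]$, where $\MS[h]$ consists of the states reachable at step $h$. It has a latent initial distribution, transitions and rewards. Each state $s$ has an emission distribution $\mathbb{O}(\cdot\mid s)$ on $\{0,1\}^\ell$, and a decoding function maps the support of $\mathbb{O}(\cdot\mid s)$ to $s$.

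At each step of an episode, the agent sees a fresh emission of the current state, plays an action, and sees its reward. Policies may be randomized and history-dependent, and algorithms output them as circuits. We write $d^{M,\pi}(s)$ for the probability that policy $\pi$ visits $s$.

\begin{definition}[Computable family]
A \emph{block MDP family} $\MM$ gives, for each $n$, a set $\MM_n$ of block MDPs with common parameters $H_n,\MA_n,\MS_n,\ell_n$ and with decoding functions in a class $\Phi_n$. It is \emph{$K$-computable} if $H_n,|\MA_n|,|\MS_n|,\ell_n,\log|\Phi_n|\le K(n)$ and a circuit of size at most $K(n)$ computes $\phi(x)$ from $x$ and the index of $\phi\in\Phi_n$. We put $L_n:=H_n|\MA_n||\MS_n|$.
\end{definition}

\begin{definition}[Policy cover learning]
An \emph{$(S,T,\alpha,B)$-policy cover learning algorithm} for $\MM$ is given $n$ and interacts with an arbitrary $M\in\MM_n$, using at most $S(n)$ episodes and time $T(n)$. With probability at least $2/3$, it outputs a set $\Psi$ of policies, each of size at most $B(n)$, such that
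\[
\E_{\pi\sim\Unif(\Psi)}\,d^{M,\pi}(s)\ \ge\ \alpha(n)\Big(\max_{\pi}d^{M,\pi}(s)-\tfrac14\Big)\qquad\text{for all }s\in\MS_n.
\]
\end{definition}

\begin{definition}[Realizable regression]
Let $M\in\MM_n$, a step $h$, a distribution $\beta$ on $\MS_n[h]$, and $f:\MS_n[h]\to[0,1]$ be arbitrary. A sample $(x,y)$ is formed by drawing $s\sim\beta$ and then, independently, $x\sim\mathbb{O}(\cdot\mid s)$ and $y\sim\Ber(f(s))$. An \emph{$(S,T,\epsilon,B)$-realizable regression algorithm} for $\MM$ is given $n$ and $S(n)$ independent samples, and runs in time $T(n)$. With probability at least $2/3$, it outputs a $[0,1]$-valued circuit $\MR$ of size at most $B(n)$ whose \emph{error} $\E(\MR(x)-f(s))^2$ is at most $\epsilon(n)$.
\end{definition}

\subsection{Learning parities with noise}

For $\sk\in\F_2^n$, a sample from $\LPN_{n,\delta}(\sk)$ is a pair $(u,\langle u,\sk\rangle+e)$ with $u\sim\Unif(\F_2^n)$ and $e\sim\Ber(1/2-\delta)$ independent. An algorithm \emph{solves LPN with bias $\delta_n$} if, for all large $n$ and every $\sk\in\F_2^n$, it recovers $\sk$ with probability at least $1/2$ from independent samples of $\LPN_{n,\delta_n}(\sk)$.

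\begin{assumption}[{\cite[Assumption 4.23]{GMR24}}]\label{asm:lpn}
No algorithm, even with $\poly(n)$ bits of advice, solves LPN with bias $2^{-n/\log\log n}$ in time $2^{O(n/\log\log n)}$.\footnote{In \cite{GMR24} an LPN algorithm must also handle small $n$, other biases and other failure probabilities. Exhaustive search covers these cases without affecting the asymptotic time bound in the assumption.}
\end{assumption}

We use only the following consequence.

\begin{definition}[Hard sequence]\label{def:hard}
Let $\delta_n\in(0,1/2)$, and let $H_n\ge\max(4,n,1/\delta_n)$ be integers computable from $n$ in time $\poly(H_n)$. The sequence $(\delta_n,H_n)$ is \emph{hard} if no uniform algorithm solves LPN with bias $\delta_n$ in time $\poly(H_n)$.
\end{definition}

Assumption~\ref{asm:lpn} gives a hard sequence: take $\delta_n=2^{-n/\log\log n}$ and $H_n=2^{\lceil n/\lfloor\log\log n\rfloor\rceil}$ for $n\ge16$, and $(\delta_n,H_n)=(1/4,16)$ for smaller $n$. So does the usual assumption that LPN with bias $1/4$ has no polynomial-time algorithm, with $H_n=n+3$.

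\section{The lock-with-hints construction}\label{sec:construction}

Fix a hard sequence and an integer constant $r\ge2$. We drop the subscript $n$ and set
\[
N:=H^3,\qquad p:=H^{-r},\qquad \Sigma:=\{0,1,\bot\}.
\]

\paragraph{The lock.} The actions are $0$ and $1$. The latent states are the pairs $(h,s)\in[H]\times\Sigma$ other than $(1,\bot)$, and we omit $h$ when it is clear. Thus $L\le 6H^2\le H^4$. The initial state $s_1$ is a uniform bit. If $a_h=s_h$, then $s_{h+1}$ is a fresh uniform bit, and otherwise $s_{h+1}=\bot$. Equivalently, each episode draws a uniform \emph{combination} $z\in\{0,1\}^H$, and
\[
s_h=\begin{cases}z_h&\text{if $a_g=z_g$ for all $g<h$,}\\ \bot&\text{otherwise.}\end{cases}
\]
Hence, under \emph{every fixed} action sequence, $s_h$ has the distribution
\begin{equation}\label{eq:mu}
\mu_h(0)=\mu_h(1)=2^{-h},\qquad \mu_h(\bot)=1-2^{1-h}.
\end{equation}
An episode is \emph{won} if $s_H\ne\bot$. In that case the reward at step $H$ is $1$. All other rewards are $0$.

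\paragraph{Encryption.} For a bit $b$, let $\Enc_\sk(b):=(u_j,\langle u_j,\sk\rangle+e_j+b)_{j=1}^N$, where the $u_j\sim\Unif(\F_2^n)$ and $e_j\sim\Ber(1/2-\delta)$ are independent. To decrypt $(u_j,y_j)_{j=1}^N$, take the majority of the bits $y_j+\langle u_j,\sk\rangle$. An element of $\Sigma$ is written as two bits, which are encrypted independently. By Hoeffding's inequality, it decrypts incorrectly with probability at most
\begin{equation}\label{eq:dec}
2e^{-2\delta^2N}\le 2e^{-2H}.
\end{equation}

\begin{definition}[Emissions]\label{def:emission}
For $\sk\in\F_2^n$, let $M^\sk$ be the lock in which state $(h,s)$ emits $h$ together with:
\begin{itemize}
\item with probability $1-p$, a \emph{ciphertext} $\Enc_\sk(s)$, conditioned on decrypting to $s$;
\item with probability $p$, a \emph{hint} $(i,w_0,w_1)$, where $i\sim\Unif([n])$, $w_{\sk_i}=s$, and the \emph{decoy} $w_{1-\sk_i}$ is an independent draw from $\mu_h$.
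\end{itemize}
The decoding function $\phi^\sk$ reads $h$, and then decrypts the ciphertext or returns the entry $w_{\sk_i}$ of the hint. If this does not produce a valid state, it returns $(1,0)$. Let $\MM(r)$ be the family with $\MM_n=\{M^\sk:\sk\in\F_2^n\}$ and $\Phi_n=\{\phi^\sk:\sk\in\F_2^n\}$.
\end{definition}

The function $\phi^\sk$ is correct on every emission of $M^\sk$, so $M^\sk$ is a block MDP. We tag emissions by their type and pad them to a common length $O(nN)$. Since $n\le H$, the family is $K$-computable with $K:=H^{c_0}$, for an absolute constant $c_0\ge5$. In particular, $K$ does not depend on $r$, and $K\ge L\log|\Phi|$.

\begin{theorem}\label{thm:main}
Suppose that a hard sequence $(\delta_n,H_n)$ exists, as it does under Assumption~\ref{asm:lpn}. For every integer $C\ge1$, there are functions $K,S,T,B\le\poly(H_n)$ and a $K$-computable block MDP family $\MM$ such that:
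\begin{enumerate}
\item[(i)] $\MM$ has an $(S,T,L_n^{-C},B)$-realizable regression algorithm.
\item[(ii)] $\MM$ has no $(S',T',\alpha,B')$-policy cover learning algorithm with $\alpha\ge L_n^{-C}$ and $T'\le K^CT^{2-1/C}$, for any $S'$, any $B'$ and any description complexity.
\item[(iii)] No algorithm running in time $K^CT^{2-1/C}$ finds, in every MDP of the family and with probability at least $1/2$, a policy whose expected reward is within $1/2$ of optimal.
\end{enumerate}
\end{theorem}

Theorem~6.12 of \cite{GMR24} consists of (i) and a special case of (ii). In that case $T'\le K^CT$, $S'\le K^CS$, $B'\le K^CB$, and the description complexity is at most $C$ times that of the algorithm in (i). A non-integer $C$ can be rounded up.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c_1$ be the constant of Lemma~\ref{lem:regression}, which depends on $C$ but not on $r$. Take $\MM=\MM(r)$ with $r:=C(c_0C+2c_1+4)$. That lemma gives (i) with $T=H^{r+c_1}$. By the choice of $r$,
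\begin{equation}\label{eq:budget}
K^CT^{2-1/C}+4L^C\ \le\ H^{c_0C+2c_1+2r-r/C}+H^{4C+1}\ \le\ 2H^{2r-4}\ \le\ H^{2r-3}.
\end{equation}
The policy that decodes $s_h$ and plays it always wins, and it visits $(H,0)$ with probability $1/2$.

Suppose that (ii) fails. Run the policy cover algorithm, and then play $4L^C$ more episodes, each with an independent uniformly random policy from its output $\Psi$. If $\Psi$ is a valid cover, each of these episodes is won with probability at least $L^{-C}(1/2-1/4)$. So some episode is won with probability at least $\frac23(1-1/e)>1/4$.

Suppose that (iii) fails. Run the algorithm, and then play its policy once. That episode is won with probability at least $\frac12\cdot\frac12=1/4$.

In both cases the total time is $\poly(H)$, and by \eqref{eq:budget} at most $H^{2r-3}$ episodes are used. This contradicts Lemma~\ref{lem:hardness}.
\end{proof}

\begin{remark}[Scope of the separation]
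The lower bound is computational. Two rows of $\Enc_\sk(b)$ add up to an LPN sample of bias $2\delta^2$, so exhaustive search finds $\sk$ from $O(nH^4)$ episodes, however large $r$ is. Two questions raised in \cite{GMR24} are not settled here: whether the gap can be superpolynomial, and whether regression can be allowed arbitrary covariate distributions.
\end{remark}

\section{Solving regression with hints}\label{sec:regression}

This section proves the upper bound, whose cost is linear in $1/p=H^r$.

\begin{lemma}\label{lem:regression}
For every integer $C\ge1$ there is a positive integer $c_1$ such that, for every $r$, the family $\MM(r)$ has an $(S,H^{r+c_1},L^{-C},H^{c_1})$-realizable regression algorithm with $S\le H^{r+c_1}$.
\end{lemma}

\begin{proof}
Set $\tau:=L^{-C}/15$, $m:=n/\tau^3$ and $S:=m+10mn^2/p$. For a hint $(i,w_0,w_1)$ with label $y$, and for $(t,v)\in\Sigma\times\{0,1\}$, define
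\[
Z_{t,v}:=\one[w_0=t,\ y=v]-\one[w_1=t,\ y=v].
\]

\paragraph{Algorithm description.}
\begin{enumerate}
\item Set aside the first $m$ samples for validation. From the rest, keep the first $m$ labelled hints with index $i$, for each $i\in[n]$. Give up if there are too few.
\item For each of the six pairs $(t,v)$, form a candidate key. Its $i$th bit is $0$ if the average of $Z_{t,v}$ over the kept hints with index $i$ is positive, and $1$ otherwise.
\item Consider the predictors $g\circ\phi^k$, where $k$ is a candidate key and $g:\Sigma\to\{0,\tau,2\tau,\dots,1\}$. Output one with the least squared loss on the validation samples.
\end{enumerate}

\paragraph{Analysis.} Imagine that the stream of samples is infinite. The expected wait for $m$ hints with a given index is $mn/p$, so the expected wait for all indices is at most $mn^2/p$. By Markov's inequality, $S$ samples suffice except with probability $1/10$. We may therefore analyze the algorithm on the infinite stream, where the kept hints with each index are i.i.d.

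We first show that some predictor in step~3 is accurate. Let
\[
\Delta_{t,v}:=\Pr[s=t,\ y=v]-\mu_h(t)\Pr[y=v].
\]
In a hint with index $i$, slot $\sk_i$ holds $s$, and the other slot has law $\mu_h$ independently of $y$. So $Z_{t,v}$ has mean $(-1)^{\sk_i}\Delta_{t,v}$ on these hints. There are two cases.
\begin{itemize}
\item \emph{Some $\Delta_{t,v}$ is at least $\tau$.} By Hoeffding's inequality, the candidate for $(t,v)$ equals $\sk$ except with probability $ne^{-m\tau^2/2}\le ne^{-7n}<0.01$. With this key, rounding $f$ to the grid gives a predictor of error at most $\tau^2$.
\item \emph{Every $\Delta_{t,v}$ is less than $\tau$.} These six numbers sum to zero, so $\sum_{t,v}|\Delta_{t,v}|\le12\tau$. Let $\bar f:=\Pr[y=1]$. Expanding the definitions gives $\beta(t)(f(t)-\bar f)=(1-\bar f)\Delta_{t,1}-\bar f\Delta_{t,0}$, and hence $\E|f(s)-\bar f|\le12\tau$. Rounding $\bar f$ to the grid gives a constant predictor of error at most $13\tau$, whatever the candidate keys are.
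\end{itemize}
There are at most $6(1+1/\tau)^3$ predictors, and they are independent of the validation samples. By Hoeffding's inequality, all their empirical losses are within $\tau$ of the true losses, except with probability $12(1+1/\tau)^3e^{-2n/\tau}<0.01$. The true loss $\E(\MR(x)-y)^2$ equals the error of $\MR$ plus a term that does not depend on $\MR$. So with probability at least $0.88$, the output has error at most $15\tau=L^{-C}$.

\paragraph{Time complexity.} Step~1 is one sweep through the input that stores at most $(n+1)m$ samples, which is $H^{O(C)}$ bits. A one-tape machine can carry this storage along with its head, so the sweep takes time $S\cdot H^{O(C)}$. Steps~2 and~3 take time $H^{O(C)}$, and the output has size $H^{O(C)}$. Finally $S\le H^{r+O(C)}$. None of the implied constants depends on $r$.
\end{proof}

\section{Reducing LPN to reinforcement learning}\label{sec:hardness}

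This section proves the lower bound: an efficient agent needs nearly $1/p^2$ episodes to win even once. Put $Q:=H^{2r-3}$.

\begin{lemma}\label{lem:hardness}
No algorithm that uses time $\poly(H)$ and at most $Q$ episodes can, for all large $n$ and every $\sk\in\F_2^n$, win at least one episode of $M^\sk$ with probability at least $1/4$.
\end{lemma}

The proof has two ingredients. The first, proved in Section~\ref{sec:simulation}, turns such an agent into a test that tells LPN samples from uniform ones. The second is the standard way to recover the key from such a test.\footnote{The algorithms in the reduction draw uniform elements of finite sets. With fair coins, use rejection sampling with $H$ trials per draw. The total error is $\poly(H)2^{-H}$, which does not affect the success probability $1-o(1)$ obtained below.}

\begin{lemma}\label{lem:test}
Let $\Alg$ use time $\poly(H)$ and at most $Q$ episodes, and let $W(\sk)$ be the probability that it wins at least one episode of $M^\sk$. There is a $\poly(H)$-time algorithm $\Test$ that reads independent pairs in $\F_2^n\times\F_2$ and behaves as follows.
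\begin{enumerate}
\item[(a)] On pairs from $\LPN_{n,\delta}(\sk)$, it accepts with probability at least $W(\sk)-1/H-2QHe^{-2H}$.
\item[(b)] On uniform pairs, it accepts with probability at most $8Q2^{-H}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hardness}]
Suppose that such an algorithm exists. For large $n$, the corresponding $\Test$ accepts LPN samples with probability at least $1/5$, for every key.

Let $\be_j$ be the $j$th unit vector. To find $\sk_j$, replace each LPN sample $(u,y)$ by $(u',y)$, where $u'=u+\rho\,\be_j$ for a fresh uniform bit $\rho$. Then $u'$ is uniform and independent of $\rho$ and of the noise $e$, and
\[
y=\langle u',\sk\rangle+e+\rho\,\sk_j.
\]
So the new pairs are samples from $\LPN_{n,\delta}(\sk)$ if $\sk_j=0$, and are uniform if $\sk_j=1$. Run $\Test$ on such pairs $n$ times independently, and declare $\sk_j=0$ exactly when some run accepts. All $n$ bits are correct except with probability $n(4/5)^n+8n^2Q2^{-H}=o(1)$. This solves LPN with bias $\delta$ in time $\poly(H)$, contrary to Definition~\ref{def:hard}.
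\end{proof}

\subsection{Simulating an episode with two locks}\label{sec:simulation}

We first show how to encrypt one of two messages, chosen by a bit of the unknown key. This is a special case of the technique of \cite{ACPS09}.

\begin{lemma}\label{lem:select}
There is a $\poly(H)$-time procedure $\Sel(i,s^0,s^1)$, for $i\in[n]$ and $s^0,s^1\in\Sigma$, that reads $2N$ fresh pairs and has the following property. If the pairs come from $\LPN_{n,\delta}(\sk)$, it outputs $\Enc_\sk(s^{\sk_i})$ with fresh encryption randomness. If the pairs are uniform, its output is uniform.
\end{lemma}

\begin{proof}
It is enough to treat one-bit messages $b^0,b^1$. Map each of $N$ pairs $(u,y)$ to
\[
(u',y'):=\big(u+(b^0+b^1)\be_i,\ y+b^0\big).
\]
This map is a translation, so uniform pairs stay uniform. If $y=\langle u,\sk\rangle+e$, then $(u',e)$ has the same law as $(u,e)$, and
\[
y'=\langle u',\sk\rangle+e+b^0+(b^0+b^1)\sk_i=\langle u',\sk\rangle+e+b^{\sk_i}.\qedhere
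\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
The algorithm $\Test$ runs $\Alg$, and rejects if $\Alg$ halts or exceeds its budget of time or episodes. It serves each episode as follows.
\begin{enumerate}
\item Draw the set $J\subseteq[H]$ of hint steps, including each step independently with probability $p$. If $|J|\ge2$, reject.
\item Draw $i\sim\Unif([n])$ and two independent uniform combinations $z^0,z^1\in\{0,1\}^H$. Run one lock with each combination, applying every action of $\Alg$ to both. Call their states $s^0_h$ and $s^1_h$.
\item At step $h$, emit $h$ together with the hint $(i,s_h^0,s_h^1)$ if $h\in J$, and together with $\Sel(i,s^0_h,s^1_h)$ otherwise. Report reward $0$ for every action.
\item Accept as soon as either lock reaches step $H$ in a state other than $\bot$.
\end{enumerate}

\paragraph{LPN samples.} Call lock $\sk_i$ the \emph{real} lock. For a lower bound on the acceptance probability, we may suppose that step~4 looks only at the real lock. Let $\widetilde M$ be the environment obtained from $M^\sk$ by dropping the conditioning on correct decryption. Its set $J$ of hint steps can also be drawn at the start of each episode.

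We claim that, given any $J$ with $|J|\le1$, the real states, emissions and actions of a simulated episode have the same joint law as in $\widetilde M$. Fix the earlier episodes and the coins of $\Alg$. Put $z:=z^{\sk_i}$ and $z':=z^{1-\sk_i}$. By Lemma~\ref{lem:select}, each ciphertext encrypts the state of the real lock with fresh randomness. Let $\omega$ be all of this randomness for the episode. Then $i,z,z',\omega$ are independent, and $z$ and $z'$ are uniform. This proves the claim when $J=\emptyset$.

Now let $J=\{h\}$, and let $s'_h$ be the state of the other lock at step $h$. The actions $a_1,\dots,a_{h-1}$ are functions of $(z,\omega)$. So, conditioned on $(z,\omega)$, the other lock has been driven by a fixed action sequence, and by \eqref{eq:mu},
\[
(i,s'_h)\sim\Unif([n])\times\mu_h.
\]
The hint has the real state in slot $\sk_i$ and $s'_h$ in the other slot, exactly as Definition~\ref{def:emission} requires. All later emissions are encryptions of real states and make no further use of $i$ or $z'$. This proves the claim.

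The true rewards are $0$ until the first win. We can therefore couple the simulation with a run of $\Alg$ in $\widetilde M$ so that they agree until the first win or the first episode with $|J|\ge2$. The probability of such an episode is at most $QH^2p^2=1/H$. By \eqref{eq:dec}, the runs of $\Alg$ in $\widetilde M$ and in $M^\sk$ are within total variation distance $QH\cdot2e^{-2H}$. This proves (a).

\paragraph{Uniform pairs.} Now the outputs of $\Sel$ are uniform and independent of both combinations. Fix an episode with $|J|\le1$ and a lock $b\in\{0,1\}$. This lock causes acceptance only if $a_h=z^b_h$ for all $h<H$. A hint at step $g$ involves only the first $g$ bits of each combination. So for $h\notin J$, the bit $z^b_h$ is independent of $(a_1,\dots,a_h,z^b_1,\dots,z^b_{h-1})$. There are at least $H-2$ such steps $h<H$, so this lock causes acceptance with probability at most $2^{2-H}$. A union bound over two locks and $Q$ episodes proves (b).
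\end{proof}

\end{document}
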